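\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\marg}[2]{\Delta(#1\mid #2)}

\title{Curvature Without Recurrences:\\
A Short Proof of the Guarantee for Greedy with Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curvature helps explain why greedy algorithms do better on submodular
objectives than the worst case suggests. Chen and Kuhnle recently carried
this explanation to objectives that may be non-monotone and negative. Their
main theorem gives greedy with pruning the ratio $(1-e^{-c})/c$, where
$c=\max\{1,c_g\}$ in general, $c=c_g$ for monotone functions, and $c_g$ is
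the curvature met along the run. They obtain the first bound from a
recurrence and refer the second to the linear-programming analysis of
Conforti and Cornu\'ejols. We prove both bounds at once, in about a page and
from the definitions, by examining a minimizer of one explicit function on a
cube. The argument also closes a gap: on a pruned run, the inequalities
behind the classical analysis can fail for the parameter $c_g$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent\textbf{Greedy selection and curvature.}
Many selection problems ask for at most $k$ elements that maximize a
submodular function $f$. For normalized monotone $f$, greedy selection
collects a $1-1/e$ fraction of the optimum~\cite{NWF}. Conforti and
Cornu\'ejols~\cite{CC} improved this to $(1-e^{-\alpha})/\alpha$, where
$\alpha\in[0,1]$ is the total curvature of~$f$.

\smallskip
\noindent\textbf{When monotonicity is dropped.}
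Chen and Kuhnle~\cite{CK} let greedy discard elements that have stopped
contributing, and they measure a curvature $c_g$ only on the sets that the
algorithm visits. Their Theorem~1 makes two assertions. Every normalized
submodular function, of any sign, admits the ratio $(1-e^{-c})/c$ with
$c=\max\{1,c_g\}$. A monotone function admits it with $c=c_g$, even when
$c_g<1$.

\smallskip
\noindent\textbf{Two arguments and their costs.}
The first assertion is proved in~\cite{CK} by a short recurrence, with a
separate case for $c>k$. The second is the harder one, and it is attributed
to the analysis in~\cite{CC} without further proof. The difficulty is
\emph{overlap} between the current set $A$ and an optimal set $O$. Curvature
says nothing about $A\cap O$, and this leaves an error term
\begin{equation}\label{eq:overlap}
  (1-c)\bigl[f(A)-f(A\setminus O)\bigr],
\end{equation}
which has the wrong sign when $c<1$.

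Existing analyses of discrete greedy handle overlap by tracking the rounds in
which an element of $O$ is chosen. Conforti and Cornu\'ejols, and later Bian
et al.~\cite{BBKT}, write a linear program for each pattern of such rounds
and show that the empty pattern is the worst. Klimm and
Knaack~\cite[Section~3]{KK} instead carry a two-term bound through a backward
induction. Neagu, Pemmaraju and Adhikari~\cite[Section~4.3]{NPA} use a short
recursion for runs that avoid $O$ and a further induction for the other runs.
None of these analyses allows deletions. We therefore ask:
\emph{is there one short argument for both assertions, in which overlap and
pruning need no round-by-round accounting?}

\smallskip
\noindent\textbf{Contributions.}
We give such an argument.
\begin{itemize}
\item \textbf{One proof of the whole theorem.}
  Each element of $O$ receives a weight that decays on its own clock. A
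  first-order condition at the worst setting of the clocks replaces the
  recurrence, and the inequality $1-c\le e^{-c}$
  absorbs~\eqref{eq:overlap}. Both assertions then take about the space
  that~\cite{CK} uses for the first, and no outside result is needed
  (Theorem~\ref{thm:main}).
\item \textbf{The monotone case under pruning.}
  On a coverage instance with six sets, the classical inequalities fail for
  $c_g$ (Example~\ref{ex:gap}). Our proof does not use them.
\item \textbf{Beyond monotonicity.}
  The same proof gives the ratio $(1-e^{-c_g})/c_g$ for an arbitrary
  submodular function whenever no deleted element regains a positive marginal
  (Proposition~\ref{prop:unclipped}).
\end{itemize}
Appendix~\ref{apx:related} credits the earlier uses of the ingredients.

\section{Curvature and the Greedy Guarantee}\label{sec:main}

Throughout, $\mathcal N$ is finite, $k\ge1$, and
$f:2^{\mathcal N}\to\mathbb R$ satisfies $f(\emptyset)=0$. We write
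$\marg{a}{S}=f(S\cup\{a\})-f(S)$, which is zero for $a\in S$. The function
$f$ is submodular: $\marg{a}{T}\le\marg{a}{S}$ whenever $S\subseteq T$ and
$a\notin T$. In particular, $f(S\cup T)\le f(S)+f(T)$ for disjoint $S,T$. A
set is \emph{optimal} if it maximizes $f$ among the sets of size at most~$k$.

\subsection{The Algorithm and Its Curvature}

\emph{Greedy with pruning}~\cite{CK} starts from $A_0=\emptyset$ and runs for
$k$ rounds. If no element has a positive marginal at $A_i$, then
$A_{i+1}=A_i$. Otherwise it selects an element of largest marginal and adds
it. Then, as long as the current set $S$ has an element $a$ with
$\marg{a}{S\setminus\{a\}}\le0$, it deletes one such element. The set that
remains is $A_{i+1}$. Ties may be broken in any way.

\begin{definition}[Greedy curvature~\cite{CK}]\label{def:cg}
The \emph{greedy curvature} of the run is
\[
  c_g=1-\min\frac{f(O\cup A_i)-f(O)}{f(A_i\setminus O)},
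\]
where $O$ ranges over the optimal sets and $i$ over the indices with
$f(A_i\setminus O)>0$.
\end{definition}

Submodularity gives $c_g\ge0$. We take $c_g=0$ if no pair qualifies, and we
read $(1-e^{-c})/c$ as $1$ at $c=0$.

The proof needs three elementary facts about the run, which
Remark~\ref{rem:facts} verifies. Here $O$ is optimal and $c\ge c_g$.
\begin{enumerate}
\item[(F1)] $f(A_{i+1})-f(A_i)\ge\max\{0,\marg{a}{A_i}\}$ for every
  $a\in\mathcal N$.
\item[(F2)] $f(A_i\setminus O)\le f(A_i)$ and
  $f(O\cup A_i)\ge f(O)+(1-c)f(A_i\setminus O)$.
\item[(F3)] If $f$ is monotone, then $\marg{a}{A_i}\le0$ for every $a$
  selected in the first $i$ rounds.
\end{enumerate}

\subsection{One Clock per Optimal Element}

\begin{theorem}[Greedy guarantee; Theorem~1 of~\cite{CK}]\label{thm:main}
Let $O$ be optimal. Put $c=c_g$ if $f$ is monotone, and $c=\max\{1,c_g\}$
otherwise. Then
\[
  f(A_k)\ \ge\ \frac{1-e^{-c}}{c}\,f(O).
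\]
\end{theorem}

The ratio decreases in $c$, so this statement contains both assertions
of~\cite{CK}.

\begin{proof}
We prove the bound for every $c>0$ with $c\ge c_g$, assuming that $c\ge1$ or
that $f$ is monotone. The monotone case with $c_g=0$ follows by letting
$c\downarrow0$.

List $O$ in order of first selection, with the elements never selected coming
last. Let $P_o$ be the set of predecessors of $o$, and put
$w_o=\marg{o}{P_o}$. The weights in any prefix $E$ of the list sum to $f(E)$.
By submodularity and optimality, $w_o\ge f(O)-f(O\setminus\{o\})\ge0$. Let
$v:[0,k]\to\mathbb R$ interpolate the values $v(i)=f(A_i)$ linearly; it is
non-decreasing by (F1). Define
\[
  \Phi(t)=\sum_{o\in O}w_o\,e^{-ct_o}+c\,v\Bigl(\sum_{o\in O}t_o\Bigr),
  \qquad t\in[0,1]^O .
\]
Since $\Phi(\mathbf 1)\le e^{-c}f(O)+c\,f(A_k)$, it suffices to show that the
minimum of the continuous function $\Phi$ is at least $f(O)$.

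Let $t$ be a minimizer. As $\Phi(\mathbf 0)=f(O)$, we may assume
$i<\sum_o t_o\le i+1$ for an integer $0\le i<k$. Put
\[
  A=A_i,\qquad d_o=w_o\,e^{-ct_o},\qquad r_o=\min\{w_o,\marg{o}{A}\}.
\]
If $t_o=0$, then $d_o=w_o$. If $t_o>0$, the left derivative of $\Phi$ in
$t_o$ is $c\,[f(A_{i+1})-f(A_i)-d_o]$. It is non-positive at a minimizer, so
$d_o\ge\marg{o}{A}$ by (F1). Thus $d_o\ge r_o$ for every $o\in O$. Now
\begin{align*}
  f(O)
  &\le f(O\cup A)-(1-c)f(A\setminus O) \tag{F2}\\
  &\le c\,f(A)+\sum_{o\in O}r_o+(1-c)\bigl[f(A)-f(A\setminus O)\bigr]
     \tag{submodularity}\\
  &\le c\,f(A)+\sum_{o\in O}d_o \tag{overlap}\\
  &\le \Phi(t). \tag{$v$ is non-decreasing}
\end{align*}
The second line uses
$f(O\cup A)-f(A)=\sum_o\marg{o}{A\cup P_o}\le\sum_o r_o$.
The third is immediate when $c\ge1$, because the bracket is non-negative by
(F2). When $c<1$, so that $f$ is monotone, let $E\supseteq A\cap O$ be the
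prefix consisting of the elements of $O$ selected in the first $i$ rounds.
The bracket is at most $f(A\cap O)\le f(E)$, and
\[
  (1-c)f(E)=\sum_{o\in E}(1-c)\,w_o
  \ \le\ \sum_{o\in E}d_o
  \ \le\ \sum_{o\in O}(d_o-r_o).
\]
Here the first inequality is $1-c\le e^{-c}\le e^{-ct_o}$. The second holds
because $r_o\le0$ on $E$ by (F3), and $d_o\ge r_o$ elsewhere. This gives the
third line and completes the proof.
\end{proof}

\begin{remark}[Verifying the three facts]\label{rem:facts}
A deletion never lowers $f$, so (F1) follows from the selection rule.

After pruning, each $a\in A_i$ has a positive marginal at
$A_i\setminus\{a\}$, and hence at every subset of that set. So $f$ is
strictly increasing on the subsets of $A_i$. This gives the first half of
(F2). It also shows that either $A_i\subseteq O$, where the second half is an
equality, or $f(A_i\setminus O)>0$, where it follows from
Definition~\ref{def:cg}.

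For (F3), the current set $S$ satisfies $\marg{a}{S}\le0$ just after $a$ is
added. Later additions preserve this by submodularity. So does a deletion that
turns $S$ into $S'$, since for monotone $f$ we have
$f(S'\cup\{a\})\le f(S\cup\{a\})\le f(S)\le f(S')$.
\end{remark}

\section{Consequences and Comparisons}\label{sec:consequences}

Theorem~\ref{thm:main} does not depend on this section, which relates its
proof to the classical one and records a small extension.

\subsection{Monotone Functions: the Classical Analysis}

Let $f$ be monotone with total curvature $\alpha$, so that
$\marg{a}{S}\ge(1-\alpha)f(\{a\})$ for $a\notin S$. For every set $A$,
\[
  f(O\cup A)-f(O)\ge(1-\alpha)\sum_{a\in A\setminus O}f(\{a\})
  \ge(1-\alpha)f(A\setminus O).
\]
Ordinary greedy therefore satisfies (F1)--(F3) for all $c\ge\alpha$, and the
proof above also yields the Conforti--Cornu\'ejols ratio
$(1-e^{-\alpha})/\alpha$.

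The classical proof does not transfer in the other direction. Let $a_j$ be
the element selected in round $j$, let $\rho_j$ be its gain, and let $s_i$
count the rounds $j\le i$ with $a_j\in O$. The linear programs are built from
the inequalities
\begin{equation}\label{eq:classical}
  f(O)\le c\sum_{j\le i:\,a_j\notin O}\rho_j
  +\sum_{j\le i:\,a_j\in O}\rho_j+(k-s_i)\,\rho_{i+1},
  \qquad 0\le i<k;
\end{equation}
see~\cite[Lemma~1]{BBKT}. The induction in~\cite{KK} starts from their
knapsack form. They claim curvature credit for every selected element outside
$O$, whereas $c_g$ sees only those that are still present.

\begin{example}\label{ex:gap}
Let $k=4$, and let $f$ count the points covered by a subfamily of the six
sets
\begin{align*}
  a&=\{p,x_1,x_2,x_3,z_1,z_2,z_3\}, &
  o_0&=\{x_1,x_2,x_3\}\text{ and four private points},\\
  b&=\{p,y_1,y_2,y_3,z_1,z_2,z_3\}, &
  o_j&=\{y_j,z_j\}\text{ and two private points}\quad(j=1,2,3).
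\end{align*}
The family $O=\{o_0,o_1,o_2,o_3\}$ covers $19$ of the $20$ points. It is the
only optimum, since omitting one of its members leaves at least two points
uncovered. Break ties in the order $a,b,o_0,\dots,o_3$. The algorithm selects
$a,o_0,b,o_1$ with gains $7,4,3,2$, and it deletes $a$ in round~$3$. For
$i\ge1$ the set $A_i\setminus O$ is $\{a\}$ or $\{b\}$, so $c_g=6/7$, while
$\alpha=1$. With $c=c_g$ and $i=3$, the right side of~\eqref{eq:classical} is
$\frac67(7+3)+4+3\cdot2=\frac{130}{7}<19$.
\end{example}

\subsection{Beyond Monotonicity: Curvature Below One}

A non-monotone function can have $c_g<1$. The sharper ratio then holds under a
condition that can be checked during the run.

\begin{proposition}[Unclipped guarantee]\label{prop:unclipped}
Let $f$ be normalized and submodular, and let $O$ be optimal. Suppose that,
for each $i<k$, every element selected in the first $i$ rounds has a
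non-positive marginal at $A_i$. Then
$f(A_k)\ge\frac{1-e^{-c_g}}{c_g}f(O)$. In particular, this holds for every
run that deletes nothing.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:main} used monotonicity twice. The first use
was (F3), whose conclusion is now assumed. The second was
$f(A\cap O)\le f(E)$. This holds for every submodular $f$: by optimality,
each $o\in O$ has a non-negative marginal at $O\setminus\{o\}$, and hence at
every subset of~$O$.
\end{proof}

\section{Discussion and Conclusion}

Both halves of the guarantee follow from one statement: $\Phi$ is minimized
at the origin. The reason overlap is harmless is that a weight can decay only
to $e^{-c}w_o$. Once $o$ has been selected, none of that weight is needed to
bound its marginal, and it covers the lost curvature credit $(1-c)w_o$.

For $c\ge1$ alone, the recurrence in~\cite{CK} was already short, and the
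only saving is the separate case $c>k$. The substantial saving is for $c<1$,
where one displayed line replaces the comparison of linear programs or the
induction over overlap patterns. A limitation is that we obtain the
exponential ratio stated in the theorem, but not the finite-$k$ refinement
$(1-(1-c/k)^k)/c$ that the earlier methods give in their settings. We also do
not know whether the hypothesis of Proposition~\ref{prop:unclipped} can be
dropped.

\appendix
\section{Additional Related Work}\label{apx:related}

\noindent\textbf{Pruning and trajectory curvature.}
The algorithm, Definition~\ref{def:cg}, the statement of
Theorem~\ref{thm:main}, and facts (F1) and (F2) are due to Chen and
Kuhnle~\cite{CK}. Vondr\'ak~\cite{Vondrak} had earlier measured curvature
relative to an optimal set, obtaining $(1-e^{-c})/c$ for monotone functions
under a matroid constraint. That result concerns continuous greedy and a
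different parameter.

\smallskip
\noindent\textbf{Ingredients of the potential.}
The weights $w_o$ form Edmonds' greedy vector~\cite{Edmonds} for the chosen
order on $O$. Linear interpolation of greedy values is a standard device for
knapsack constraints~\cite{AYZ,KSS}, and Kulik, Schwartz and
Shachnai~\cite{KSS} bound the interpolant by using several comparison sets.
The closest precedent we know for the separate clocks is the work of
Rubinstein and Zhao~\cite{RZ}, in whose instances greedy divides its budget
among blocks so as to equalize exponentially decaying rates. Testing an
inequality at its worst point is the usual maximum-principle argument. To our
knowledge, the potential $\Phi$ and its use to absorb the overlap
term~\eqref{eq:overlap} are new.

\end{document}
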